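# Limits of the Relabeling Approach to Class Imbalance in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Highly imbalanced logistic regression sees the minority class only through its mean. Li, Adams, and Bellotti proposed to recover the lost information by splitting that class into pseudo-classes and fitting a multinomial model. We study how much the best possible choice of labels can achieve when the majority class is standard Gaussian. We construct minority classes of growing dimension for which relabeling gives an area under the ROC curve (AUC) tending to 1 at moderate imbalance, while at high imbalance the best AUC over all relabelings, with any number of pseudo-classes, tends to 1/2. Within this family we find the exact threshold for failure. In the other direction, suppose that a convex set contains nearly all of the majority class, and that a minority distribution with finite variance lies almost entirely outside its dilate by a fixed factor $L>2\sqrt2$. Then some relabeling has AUC close to 1 in the infinitely imbalanced limit, in every dimension. Our construction shows that this fails for factors below an explicit constant, approximately 1.16.

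## 1. Introduction

In credit scoring and fraud detection, the events of interest may form a very small fraction of the data. Owen (2007) proved that, as the majority class grows, the slope of a logistic regression comes to depend on the minority observations through their mean alone. Any cluster structure in the minority class is then lost.

Several responses have been studied. One may change the loss function (Glasserman and Li 2021) or add synthetic minority observations (Chawla et al. 2002; Ma, Lyu, and Zhang 2026). This article concerns the relabeling approach of Li, Bellotti, and Adams (2019) and Li, Adams, and Bellotti (2022). The minority observations are divided into $K$ pseudo-classes, a multinomial logistic regression is fitted, and the pseudo-class probabilities are added to give a score. The 2022 article extends Owen's limit to this model and selects the labels with an expectation–maximization (EM) algorithm, in place of a search over all $K^n$ assignments. Its experiments use $K\le3$ and show gains in AUC on some datasets.

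It is natural to ask how much more could be gained from a better search or a larger $K$. The log-odds of the multinomial model is a convex function of the features, so the most one can hope for is to succeed whenever a convex set separates the majority class from the minority class. We examine this hope for a standard Gaussian majority class and obtain two results.

1. Convex separation is not enough. For an explicit family of minority classes in growing dimension, the best AUC over all relabelings tends to 1/2 once the imbalance is high. The model is adequate for these data, since at moderate imbalance relabeling gives AUC tending to 1. The family has an amplitude parameter, and we determine the exact amplitude at which the best AUC jumps from 1/2 to 1 (Theorems 1 and 2).

2. Convex separation with a universal margin is enough. If the minority distribution has finite variance and avoids a dilate of the convex set by a fixed factor greater than $2\sqrt2$, some relabeling succeeds under infinite imbalance, with an error bound that does not depend on the dimension (Theorem 3).

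The first result is the main contribution. We know of no published result that limits the AUC of all relabelings at once on separable data. The second result applies ideas from the sub-Gaussian comparison theorem (Talagrand 1987; van Handel 2025) and from recent work connecting it to estimation (Zadik 2026; Pathak and Zhivotovskiy 2026). In particular, the constant $2\sqrt2$ is known for that theorem (arXiv:2612.31552). Lower bounds for the comparison constant are given by Zhang (2026), and our example is built from the same pair that is extremal there in one dimension: random signs and the absolute value. Those lower bounds do not imply ours. Sub-Gaussianity prevents relabeling from improving the likelihood, but it does not prevent relabeling from improving the AUC, as Section 3.3 shows.

The article is organized as follows. Section 2 describes relabeling and its limit. Section 3 presents the example, and Section 4 gives the margin theorem. Section 5 discusses what remains open. Proofs are in Appendix A.

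## 2. Background

Let $x_1,\dots,x_n\in\mathbb R^p$ be the minority observations. A *relabeling* assigns labels $z_i\in\{1,\dots,K\}$, with each label used at least once. Write $\pi_k$ for the proportion of observations with label $k$, and $\mu_k$ for their mean. The *finest* relabeling gives each observation its own label. In the multinomial model with the majority as base class, the odds of the minority class are

$$S(x)=\sum_{k=1}^K e^{\alpha_k+\beta_k^Tx}.$$

As in Owen (2007) and Li, Adams, and Bellotti (2022, eq. 7), the $N$ majority observations are represented by their distribution $F$. The log-likelihood is

$$\ell=\sum_{i=1}^n\Big[\alpha_{z_i}+\beta_{z_i}^Tx_i-\log(1+S(x_i))\Big]-N\int\log(1+S)\,dF. \tag{1}$$

We write $\hat S$ for the fitted odds and $\rho=N/n$ for the imbalance ratio. Unless stated otherwise, $F=\mathcal N(0,I_p)$. Any nonsingular Gaussian reduces to this case by an affine change of variables.

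Let $W\sim F$ and $X\sim G$ be independent, where $G$ is the minority distribution. The AUC of a score $S$ is

$$\Pr(S(X)>S(W))+\tfrac12\Pr(S(X)=S(W)).$$

The *detection rate at false alarm rate $\theta$* is the $G$-probability of the points $x$ with $F(S\ge S(x))\le\theta$. Throughout, $\xi$ is a scalar standard normal variable with distribution function $\Phi$.

Theorem 2 of Li, Adams, and Bellotti (2022) states that, as $N\to\infty$, the slope $\hat\beta_k$ tilts $F$ to have mean $\mu_k$. For our $F$ this means $\hat\beta_k\to\mu_k$. The corresponding *limit score* is

$$s(x)=\sum_{k=1}^K\pi_kf_{\mu_k}(x),\qquad f_y(x)=e^{y^Tx-\|y\|^2/2}. \tag{2}$$

We need a version of this limit that is uniform over relabelings. Its proof is the usual Poisson approximation to the logistic likelihood (see Fithian and Hastie 2013), with the error terms retained.

**Proposition 1.** *For every relabeling and every $N>0$, (1) has a unique maximizer. Suppose that $\|x_i\|\le R$ for all $i$, that $0<\tau\le1$, and that $\rho\ge21\,n\,\tau^{-2}e^{(R+1)^2}$. Then, for every relabeling and every $x$,*

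$$\big|\log(\rho\hat S(x))-\log s(x)\big|\le\tau(\|x\|+R+2).$$

## 3. A Minority Class That Resists Relabeling

### 3.1. Model Description

Let $p=1+md$, and write $x=(x^{(0)},x^{(1)},\dots,x^{(m)})$, with a scalar $x^{(0)}$ and blocks $x^{(j)}\in\mathbb R^d$. Fix an amplitude $a>0$ and a small $\delta>0$. For $j\in\{1,\dots,m\}$ and $\sigma\in\{-1,1\}^d$, define the minority point $x_{j,\sigma}$ by

$$x^{(0)}=\delta,\qquad x^{(j)}=a\sigma,\qquad\text{all other blocks zero}. \tag{3}$$

There are $n=m2^d$ points, and $G$ is uniform on them.

Put $a_0=E|\xi|=\sqrt{2/\pi}\approx0.80$. For $a_0<b<a$, Gaussian concentration shows that the convex set

$$C_b=\Big\{x:\max_{1\le j\le m}\|x^{(j)}\|_1\le bd\Big\}\quad\text{has}\quad F(C_b)\ge1-me^{-(b-a_0)^2d/2}. \tag{4}$$

It contains no minority point. The classes are therefore separable by a convex set as soon as $a>a_0$, provided $d$ is large and $m$ is not too large.

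The threshold for relabeling is a larger number. Let $a_*$ be the positive solution of

$$\log\cosh(a_*^2)=E\log\cosh(a_*\xi). \tag{5}$$

Lemma 2 shows that the solution is unique and that $a_0<a_*<1$. Numerically, $a_*\approx0.93$ and $a_*/a_0\approx1.16$. The proofs do not use these numerical values.

### 3.2. Results

**Theorem 1.** *Fix $a\in(a_0,1]$. There is $c=c(a)>0$ such that the following statements hold for the data (3) and the fitted score $\hat S$, as $d\to\infty$ with $\delta=1/\log d$ and $d^2\le m\le e^{cd}$.*

1. *If $1\le N/n\le e^{cd}$, the AUC of the finest relabeling tends to $1$.*
2. *If $N/n\ge e^{2d}$ and $a\le a_*$, the maximum AUC over all $K$ and all relabelings tends to $1/2$. The maximum detection rate at any fixed false alarm rate $\theta<1/2$ tends to $0$.*
3. *If $N/n\ge e^{2d}$ and $a>a_*$, the AUC of the finest relabeling tends to $1$.*

Thus, for $a_0<a\le a_*$, increasing the majority class turns a nearly perfect classifier into one that does no better than chance, and no change of labels repairs it. The failure is not due to overfitting, because $G$ is the training distribution itself. With $m=\lfloor e^{cd}\rfloor$, both $n$ and the imbalance ratio required in part 2 are polynomial in $p$.

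Part 2 rests on the following nonasymptotic bound, which covers more than relabeling.

**Theorem 2.** *Let $0<a\le a_*$, $0<\delta\le1/2$ and $m\ge3000\,d^{3/2}\delta^{-9}$. Let $s(x)=\sum_kw_ke^{y_k^Tx}$ be any nonempty finite sum with $w_k>0$ and with every $y_k$ in the convex hull of the points (3). Then all but a fraction $\delta$ of the minority points $x$ satisfy*

$$F\big(s\le s(x)\big)\le\Phi(2\delta).$$

*In particular, the AUC of $s$ is at most $1/2+2\delta$.*

The weights $w_k$ are arbitrary. In the limit $N\to\infty$ with the minority data held fixed, Theorem 2 therefore also covers soft labels, subsampling or reweighting of the minority class, and corrections to the intercepts. It likewise covers synthetic observations obtained by interpolation, as in Chawla et al. (2002).

The proof has two steps. To recognize the minority points, a score must imitate the corner of $|t|$ at zero. We show that a log-score with slopes in $[-a,a]$ cannot do this better than $\log\cosh(at)$, which explains (5). This step compares expectations only, and AUC is not controlled by a comparison of expectations. The second step uses the $m$ blocks, only one of which is active at each minority point, to convert the comparison into a bound on ranks.

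### 3.3. Implications for the EM Objective

Put $A_k=Ne^{\alpha_k+\|\beta_k\|^2/2}$, and let $N\to\infty$ with $A_k$ and $\beta_k$ fixed. After adding $n\log N$, the objective of Li, Adams, and Bellotti (2022, eq. 8) becomes

$$\sum_{i=1}^n\log\sum_k\phi_kA_kf_{\beta_k}(x_i)-\sum_kA_k, \tag{6}$$

where $\phi$ is a probability vector. Consider the data (3) with $a\le1$, and let $\bar x$ be their mean. For $t=\beta-\bar x\ne0$,

$$E\frac{f_\beta(X)}{f_{\bar x}(X)}=\frac{e^{-\|t\|^2/2}}{m}\sum_{j=1}^m\prod_{i=1}^d\cosh\big(at^{(j)}_i\big)<1.$$

By Jensen's inequality, (6) is at most $\sum_i\log f_{\bar x}(x_i)+n\log A-A$, where $A=\sum_kA_k$. This value is attained with $K=1$, and equality forces $\beta_k=\bar x$ whenever $A_k>0$. The argument is the gradient criterion of Lindsay (1983).

The limiting EM objective therefore selects ordinary logistic regression, with AUC $\Phi(\delta)\to1/2$, for every $a\le1$. For $a_*<a\le1$, a different choice of labels raises the limiting AUC to 1. For $a\le a_*$, no choice raises it at all.

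## 4. A Margin Under Which Relabeling Succeeds

We now allow any minority distribution $G$ with finite second moment. A *population relabeling* is a random label $Z$, taking finitely many values and defined jointly with $X$. Its limit score $s_Z$ is (2) with $\pi_k=\Pr(Z=k)$ and $\mu_k=E[X\mid Z=k]$. Write $LC=\{Lx:x\in C\}$.

**Theorem 3.** *Let $F=\mathcal N(0,I_p)$, and let $G$ have finite second moment. Let $C$ be a closed convex set with $F(C)\ge\Phi(r)$ for some $r\ge1$. For $L>0$, put $\Lambda=\frac12\big[(L-2\sqrt2)r-1\big]_+^2$. Then*

$$\sup_Z\ \Pr\big(s_Z(X)>s_Z(W)\big)\ \ge\ 1-G(LC)-(1+\Lambda)e^{-\Lambda}.$$

Ordinary relabelings of a growing iid sample from $G$ achieve the same bound in the limit. To see this, fix $Z$ and draw each observation's label from the conditional law of $Z$. The sample proportions and means converge almost surely, so the limit scores converge pointwise, and Fatou's lemma applies.

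**Definition 1.** A number $L\ge1$ is a *sufficient margin* if, for every $\epsilon>0$, there is $\epsilon'>0$ with the following property. In every dimension, whenever $G$ has finite second moment and a closed convex set $C$ satisfies $F(C)\ge1-\epsilon'$ and $G(LC)\le\epsilon'$, some population relabeling has a limit score with AUC at least $1-\epsilon$.

**Corollary 1.** *For a standard Gaussian majority class, every $L>2\sqrt2$ is a sufficient margin, and no $L<a_*/a_0$ is.*

The first assertion follows from Theorem 3 by letting $r\to\infty$. For the second, take the data (3) with $a=a_*$, $m=d^2$ and $\delta=1/\log d$, and fix $b\in(a_0,a_*/L)$. Then $F(C_b)\to1$ by (4), and $G(LC_b)=0$. Every conditional mean of $X$ lies in the convex hull of the data, so for large $d$ Theorem 2 bounds every AUC by $1/2+2\delta$.

## 5. Discussion

Relabeling weakens the restriction found by Owen but does not remove it. With a Gaussian majority class, the limiting slopes remain confined to the convex hull of the minority data, and this can cost all of the predictive power of the model. On the other hand, relabeling succeeds whenever a convex set separates the classes with a universal margin.

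The results have three limitations. First, Theorem 1 gives the exact threshold for our family, but we have only located the infimum of the sufficient margins in $[a_*/a_0,\,2\sqrt2]$. Replacing the constant 2 in inequality (A6) by a smaller $c_0$ would lower the upper end to $\sqrt2\,c_0$. Sharper comparisons of this type are studied in arXiv:2612.49174, and we have not used them.

Second, the example is asymptotic and its constants are large. It rules out a general guarantee for relabeling, but says nothing about how often the failure occurs in practice. Similarly, Theorem 3 bounds neither $K$ nor the cost of finding the labels.

Third, Theorem 3 needs an assumption on $F$ beyond Owen's conditions. On the line, let $F$ spread mass $1-\epsilon$ uniformly on $[-1,1]$ and put mass $\epsilon$ at $(L+2)/\epsilon$. Let $G$ be the point mass at $L+1$. Every limiting slope is then negative and the AUC is $\epsilon$, however large $L$ is. It would be useful to know which majority distributions admit a finite sufficient margin.

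## Appendix A. Proofs

We use the following standard facts about a standard Gaussian vector $W$ (see Ledoux 2001).

- For Lipschitz $h$, the Poincaré inequality gives $\operatorname{Var}h(W)\le E\|\nabla h(W)\|^2$.
- For 1-Lipschitz $h$, we have $Ee^{t(h-Eh)}\le e^{t^2/2}$ and $\Pr(h\ge Eh+t)\le e^{-t^2/2}$ for $t\ge0$.
- If $F(C)\ge\Phi(r)$, the isoperimetric inequality gives $\Pr(\operatorname{dist}(W,C)\le t)\ge\Phi(r+t)$.

In addition, separating a point from a closed convex set $C$ by a hyperplane gives

$$x\notin C\ \Longrightarrow\ F(C)<\Phi(\|x\|). \tag{A1}$$

### A.1. The Uniform Limit

*Proof of Proposition 1.* The function $\ell$ is strictly concave, because $F$ has a density. If $z_i=k$, then

$$-\ell\ \ge\ (-\alpha_k-\beta_k^Tx_i)_++N\,E(\alpha_k+\beta_k^TW)_+ .$$

The right side is continuous and positively homogeneous in $(\alpha_k,\beta_k)$, and vanishes only at zero. Hence $-\ell$ is coercive, and there is a unique maximizer.

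Change coordinates by writing $S=\rho^{-1}\sum_k\pi_ke^{\omega_k}f_{\beta_k}$. Then

$$\frac\ell n=\text{const}-\sum_k\pi_k\Big[e^{\omega_k}-1-\omega_k+\tfrac12\|\beta_k-\mu_k\|^2\Big]-\frac1n\sum_i\log(1+S(x_i))+\rho\int[S-\log(1+S)]\,dF .$$

Consider the compact region on which $|\omega_k|\le\tau$ and $\|\beta_k-\mu_k\|\le\tau$ for all $k$. We have $f_\beta(x)\le e^{\|x\|^2/2}$ and $\int f_\beta^2\,dF=e^{\|\beta\|^2}$. On this region, the last two terms therefore lie in

$$\big[-e^{1+R^2/2}/\rho,\ 0\big]\qquad\text{and}\qquad\big[0,\ e^{2+(R+1)^2}/(2\rho)\big],$$

respectively. Their sum varies by less than $7e^{(R+1)^2}/\rho\le\tau^2/(3n)$.

The sum over $k$ vanishes at the center of the region. On the boundary it is at least $\tau^2/(3n)$, because $\pi_k\ge1/n$ and $e^\omega-1-\omega\ge\omega^2/3$ for $|\omega|\le1$. Thus $\ell$ has a local maximum inside the region. By concavity in the original coordinates, this is the global maximum. Finally, on this region,

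$$\big|\omega_k+\log f_{\beta_k}(x)-\log f_{\mu_k}(x)\big|\le\tau(\|x\|+R+2)$$

for each $k$, which gives the claim. ∎

### A.2. The Example

**Lemma 1.** *Let $\nu$ be a nonzero finite measure on $[-a,a]$. Put $u(t)=\log\int e^{ty}d\nu(y)$ and $v(t)=\frac12[u(t)+u(-t)]$. Then $v(t)=\psi(\log\cosh(at))$ for a convex nondecreasing function $\psi$ on $[0,\infty)$.*

*Proof.* We may take $\nu$ to be a probability measure. Let $Y,Y'$ be independent with law $\nu$, and put $D=Y-Y'$ and $M(t)=Ee^{tY}$. Since $u''$ is the variance of the tilted law,

$$u''(\pm t)=\frac{E\big[D^2e^{\pm t(Y+Y')}\big]}{2M(\pm t)^2}.$$

Add these two identities and apply the arithmetic–geometric mean inequality inside the expectation. This gives

$$2v''(t)\ge\frac{ED^2}{M(t)M(-t)}.$$

Next, $M(t)M(-t)=E\cosh(tD)$ and $|D|\le2a$. As $\sinh(z)/z$ increases for $z>0$, we have for $t>0$

$$0\le2v'(t)=\frac{E[D\sinh(tD)]}{M(t)M(-t)}\le\frac{\sinh(2at)}{2a}\cdot\frac{ED^2}{M(t)M(-t)} .$$

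Hence $v''(t)\ge2a\,v'(t)/\sinh(2at)$. The factor $2a/\sinh(2at)$ is the logarithmic derivative of $\tanh(at)$. It follows that $v'(t)/(a\tanh(at))$ is nonnegative and nondecreasing on $(0,\infty)$. This ratio equals $\psi'(\log\cosh(at))$. ∎

**Lemma 2.** *Equation (5) has a unique positive solution, and $a_0<a_*<1$. For $a>0$, the inequality $\log\cosh(a^2)\le E\log\cosh(a\xi)$ holds if and only if $a\le a_*$. In that case, for every nonempty finite sum $g(z)=\sum_kw_ke^{y_k^Tz}$ with $w_k>0$ and $y_k\in[-a,a]^d$,*

$$E\log g(a\sigma)\le E\log g(W^{(1)}), \tag{A2}$$

*where $\sigma$ is uniform on $\{-1,1\}^d$ and $W^{(1)}\sim\mathcal N(0,I_d)$.*

*Proof.* For $b>0$, define $\chi(b)>0$ by $\log\cosh(b\chi(b))=E\log\cosh(b\xi)$. The function $\chi$ is continuous. If $\nu$ is supported in $[-b,b]$, Lemma 1 and Jensen's inequality give

$$Eu(\xi)=Ev(\xi)\ge\psi\big(E\log\cosh(b\xi)\big)=v(\chi(b)). \tag{A3}$$

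Taking $\nu$ uniform on $\{-b',b'\}$ with $b'<b$ shows that $\chi(b')\ge\chi(b)$. Also, $\log\cosh(bt)$ is strictly convex as a function of $|t|$ and strictly concave as a function of $t^2$, so $a_0<\chi(b)<1$. Thus $\chi(a)-a$ is strictly decreasing and has a unique zero $a_*\in(a_0,1)$. The stated inequality is equivalent to $a\le\chi(a)$, and hence to $a\le a_*$.

For such $a$, (A3) gives $Eu(\xi)\ge v(a)=\frac12[u(a)+u(-a)]$. With all coordinates but one held fixed, $\log g$ has the form of $u$. Replacing the coordinates $a\sigma_i$ by independent normal variables one at a time, as in Lindeberg's method, proves (A2). ∎

*Proof of Theorem 2.* Every $y_k$ satisfies

$$y_k^{(0)}=\delta,\qquad\sum_{j=1}^m\|y_k^{(j)}\|_\infty\le a<1.$$

In particular, $s(W)$ has a continuous distribution. Rescale $s$ so that the closed convex set $\mathcal D=\{s\le1\}$ has $F(\mathcal D)=\Phi(2\delta)$. It suffices to prove $G(s\ge1)\le\delta$. The AUC bound then follows from $\Phi(2\delta)\le\frac12+\delta$. Put

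$$\eta=\frac{\delta^2}{2d},\qquad\lambda=\frac{\delta^3}{16}.$$

*Step 1: terms with a small slope on the active block.* Let $s_j$ be the sum of those terms of $s$ for which $\|y_k^{(j)}\|_\infty>\eta$. Each term belongs to at most $1/\eta$ of these sums, so $\sum_js_j\le s/\eta$. For $z\in\mathbb R^d$, let $g_j(z)$ be the value of $s_j$ at the point whose $j$th block is $z$ and whose other coordinates, including $x^{(0)}$, are zero.

By (A1), $\mathcal D$ contains $(2\delta,0,\dots,0)$, so $\sum_kw_k\le e^{-2\delta^2}$. A term not in $s_j$ has $y_k^Tx_{j,\sigma}\le\delta^2+d\eta=3\delta^2/2$. Therefore

$$s(x_{j,\sigma})\le e^{-\delta^2/2}+e^{\delta^2}g_j(a\sigma)\le1-\frac{\delta^2}4+e^{1/4}g_j(a\sigma).$$

If the left side is at least 1, then $g_j(a\sigma)\ge\delta^2/6$. Since $\delta\le1/2$, we obtain

$$s(x_{j,\sigma})\ge1\ \Longrightarrow\ \log(1+g_j(a\sigma))\ge\delta^2/8. \tag{A4}$$

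*Step 2: most $g_j$ are small under the majority distribution.* Let $q_j=\Pr(g_j(W^{(j)})>\lambda)$, and define

$$P_j=\Pr\big(W\in\mathcal D\mid W^{(j)}\big),\qquad Q_j=\Pr\big(W\in\mathcal D,\ s_j(W)>\lambda\mid W^{(j)}\big).$$

Suppose that $g_j(W^{(j)})>\lambda$. The values of the remaining coordinates for which $s_j\le\lambda$ form a closed convex set that omits the origin. By (A1), $P_j\le\frac12+Q_j$. Since $F(\mathcal D)\ge\frac12+\frac\delta2$, either $F(\mathcal D)-P_j\ge\delta/4$ or $Q_j\ge\delta/4$. Chebyshev's and Markov's inequalities now give

$$q_j\le\frac{16\operatorname{Var}P_j}{\delta^2}+\frac{4EQ_j}{\delta}.$$

The blocks are independent, so the variables $P_j-F(\mathcal D)$ are projections of $\mathbf 1_{\mathcal D}-F(\mathcal D)$ onto mutually orthogonal subspaces of $L^2(F)$. Bessel's inequality gives $\sum_j\operatorname{Var}P_j\le1/4$. On $\mathcal D$, at most $1/(\eta\lambda)$ of the $s_j$ exceed $\lambda$, so $\sum_jEQ_j\le1/(\eta\lambda)$. Hence

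$$\sum_{j=1}^mq_j\le\frac4{\delta^2}+\frac{4}{\delta\eta\lambda}\le\frac{129\,d}{\delta^6}.$$

*Step 3: transfer to the minority points.* If $s_j$ has no terms, (A4) shows that $s(x_{j,\sigma})<1$ for all $\sigma$. Otherwise, let $H_j=(\log(g_j/\lambda))_+$. Its gradient has norm at most $\sqrt d$ and vanishes almost everywhere outside $\{g_j>\lambda\}$. Evaluating $H_j$ at $W^{(j)}$, the Poincaré inequality gives $\operatorname{Var}H_j\le dq_j$. The Cauchy–Schwarz inequality gives $(EH_j)^2\le q_jEH_j^2$. Together these yield

$$(1-q_j)(EH_j)^2\le dq_j^2 .$$

Thus $EH_j\le\sqrt{2d}\,q_j$ when $q_j\le1/2$. Applying (A2) to $1+g_j$, we get

$$E\log(1+g_j(a\sigma))\le E\log(1+g_j(W^{(j)}))\le\lambda+EH_j\le\lambda+\sqrt{2d}\,q_j .$$

By (A4) and Markov's inequality,

$$\Pr{}_\sigma\big(s(x_{j,\sigma})\ge1\big)\le\frac8{\delta^2}\big(\lambda+\sqrt{2d}\,q_j\big).$$

This also holds when $q_j>1/2$, as the right side then exceeds 1. Averaging over $j$ gives

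$$G(s\ge1)\le\frac\delta2+\frac{1460\,d^{3/2}}{m\delta^8}\le\delta .\qquad∎$$

*Proof of Theorem 1.* Each part places an upper bound on $c$, and we choose $c$ to satisfy all those that apply.

*Part 1.* Put $\kappa=(a-a_0)/2$ and $b=a_0+\kappa$. For the finest relabeling, consider the trial linear predictors $d(\sigma^Tx^{(j)}-bd)$, indexed by $(j,\sigma)$. The contribution of each minority point to $-\ell$ is

$$\log\Big(e^{-\kappa d^2}+(1+e^{-2ad})^d+(m-1)2^de^{-ad^2}\Big)\longrightarrow0 .$$

The trial odds satisfy $S(x)\le2^d\sum_je^{d(\|x^{(j)}\|_1-bd)}$. Take $t=\kappa/d$, and use $\log(1+S)\le S^t/t$ together with the subadditivity of $z\mapsto z^t$. We obtain

$$\rho\int\log(1+S)\,dF\le\frac{2\rho md}{\kappa}\Big(Ee^{\kappa(|\xi|-b)}\Big)^d\le\frac{2\rho md}\kappa\,e^{-\kappa^2d/2}.$$

This tends to zero if $c<\kappa^2/4$. Hence $-\ell/n\to0$ at the trial parameters, and so also at the maximizer.

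At the maximizer, each minority point contributes at least $\log(1+1/\hat S(x_i))$ to $-\ell$. Since $\rho\ge1$,

$$G(\hat S\le1)+F(\hat S\ge1)\le\frac{-\ell}{n\log2}\longrightarrow0,$$

and the AUC tends to 1.

*Reduction of parts 2 and 3 to the limit score.* Apply Proposition 1 with $R=\sqrt{d+1}$ and $\tau=1/p$. The logarithm of the required imbalance ratio is at most $(1+\log2+3c)d+o(d)$, which is eventually below $2d$ if $c\le1/10$. Thus, for all large $d$ and all relabelings,

$$\big|\log(\rho\hat S(x))-\log s(x)\big|\le5/\sqrt p\qquad\text{whenever }\|x\|\le2\sqrt p. \tag{A5}$$

This ball contains every minority point and has $F$-probability tending to 1.

*Part 2.* The variable $\log s(W)$ is the sum of $\delta W^{(0)}$ and an independent variable, so its density is at most $1/\delta$. Since $\delta\sqrt p\to\infty$, (A5) shows that both $F(\hat S<\hat S(x))$ and $F(\hat S\le\hat S(x))$ equal $F(s\le s(x))+o(1)$. The error is uniform over relabelings and minority points $x$.

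Theorem 2 applies for large $d$. Hence, for every relabeling, all but a fraction $\delta$ of the minority points have $F(\hat S\le\hat S(x))\le\frac12+o(1)$. This proves the statement about detection rates and bounds the maximum AUC by $\frac12+o(1)$. The choice $K=1$ has AUC $\Phi(\delta)+o(1)$, so the maximum tends to $1/2$.

*Part 3.* By Lemma 2, $\Delta=\log\cosh(a^2)-E\log\cosh(a\xi)$ is positive. The limit score of the finest relabeling is a constant multiple of

$$s^*(x)=e^{\delta x^{(0)}}\sum_{j=1}^m\prod_{i=1}^d\cosh\big(ax^{(j)}_i\big).$$

At every minority point, $\log s^*\ge d\log\cosh(a^2)$. The logarithm of each product is $\sqrt d$-Lipschitz. Hence, with probability at least $1-me^{-\Delta^2d/8}$,

$$\log s^*(W)\le\delta W^{(0)}+cd+d\big(\log\cosh(a^2)-\Delta/2\big).$$

Take $c<\min(\Delta^2/8,\Delta/4)$. Then $\log s^*(X)-\log s^*(W)\to\infty$ in probability, and (A5) completes the proof. ∎

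### A.3. The Margin Theorem

Let $\mathcal M$ be the set of finite convex combinations of the functions $f_y$. For a distribution $Q$ with finite second moment and $X\sim Q$, put

$$\Gamma(Q)=\sup_{f\in\mathcal M}E\log f(X).$$

This number lies in $[0,\frac12E\|X\|^2]$. We write $I$ for mutual information. The next lemma is the variational form of EM (Neal and Hinton 1998).

**Lemma 3.** *For a label $Z$, let $J(Z)=\frac12E\|E[X\mid Z]\|^2-I(X;Z)$. Then*

$$\Gamma(Q)=\sup_ZJ(Z)=\sup_ZE\log s_Z(X).$$

*Proof.* Let $q_k(x)=\Pr(Z=k\mid X=x)$, and let $f=\sum_kw_kf_{y_k}\in\mathcal M$. Jensen's inequality gives

$$E\log f(X)\ge E\sum_kq_k(X)\log\frac{w_kf_{y_k}(X)}{q_k(X)},$$

with equality when $q_k=w_kf_{y_k}/f$. For fixed $q$, the right side is maximized at $w_k=\pi_k$ and $y_k=\mu_k$, where it equals $J(Z)$. Hence $J(Z)\le E\log s_Z(X)\le\Gamma(Q)$ for every $Z$. Also, every $f\in\mathcal M$ has a label $Z$ with $E\log f(X)\le J(Z)$. ∎

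When $\Gamma(Q)=0$, the following lemma reduces to the sub-Gaussian comparison of arXiv:2612.31552 for maxima of linear functions. That work also proceeds through the integrated minimum mean squared error. We need a remainder term, so we give a proof.

**Lemma 4.** *Let $h(x)=\max_{y\in\mathcal T}y^Tx$, where $\mathcal T$ is a finite set of vectors of norm at most $1/r$. If $X\sim Q$ has finite second moment, then*

$$Eh(X)\le2\sqrt2\,Eh(W)+\sqrt{2\Gamma(Q)}\,/\,r .$$

*Proof.* Let $Y\in\mathcal T$ be a measurable function of $X$ with $Y^TX=h(X)$. Observe the process $U_t=tY+B_t$, where $B$ is an independent standard Brownian motion. Let $X_t$ and $Y_t$ be the conditional expectations of $X$ and $Y$ given the path up to time $t$. They are martingales, and by Bayes' formula they depend on the path only through $U_t$.

Put $\mathcal E(t)=E\|Y-Y_t\|^2$, and note that $\mathcal E(t)\le p/t$. We use two known results. The first is the identity of Guo, Shamai, and Verdú (2005),

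$$I(Y;U_t)=\tfrac12\int_0^t\mathcal E(t')\,dt'.$$

The second is Proposition 2.3 of Zadik (2026); see also Pathak and Zhivotovskiy (2026). It states that, for any prior on $\mathcal T$, the mean squared error of the maximum likelihood estimator of $Y$ from $zY+W$ has integral $2Eh(W)$ over $z>0$. The posterior mean has no larger error, so

$$\int_0^\infty\mathcal E(z^2)\,dz\le2Eh(W). \tag{A6}$$

Apply Lemma 3 to the labels given by the cell of $U_t$ in increasingly fine finite partitions that generate the Borel sets. The data processing inequality and martingale convergence give

$$V(t):=E\|X_t\|^2\le2\Gamma(Q)+\int_0^t\mathcal E(t')\,dt'. \tag{A7}$$

Fix $b>0$. Put $w(t)=(b^2+2t)^{-1/2}$, so that $(1/w)'=w$, and put $A(t)=E\|Y_t\|^2=E\|Y\|^2-\mathcal E(t)$. Expand $E[Y_t^TX_t]$ into martingale increments over a partition of $[0,t]$, and apply $2y^Tx\le\|y\|^2/w+w\|x\|^2$ to each term. Refining the partition yields

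$$2E[Y_t^TX_t]\le\Big(bA(0)+\int_0^t\frac{dA}{w}\Big)+\Big(\frac{V(0)}b+\int_0^tw\,dV\Big).$$

Integration by parts bounds the first bracket by $b/r^2+\int_0^\infty\mathcal Ew$. The second bracket equals $w(t)V(t)-\int_0^tVw'$. Since $w'<0$, (A7) and another integration by parts bound it by $2\Gamma(Q)/b+\int_0^\infty\mathcal Ew$. Finally, (A6) gives

$$\int_0^\infty\mathcal Ew\le\int_0^\infty\frac{\mathcal E(t)}{\sqrt{2t}}\,dt\le2\sqrt2\,Eh(W).$$

As $t\to\infty$, we have $E[Y_t^TX_t]=E[Y_t^TX]\to Eh(X)$. Hence

$$Eh(X)\le2\sqrt2\,Eh(W)+\frac b{2r^2}+\frac{\Gamma(Q)}b.$$

Taking the infimum over $b$ proves the lemma. ∎

*Proof of Theorem 3.* By (A1), $C$ contains the ball of radius $r$ about the origin. Its gauge $h(x)=\inf\{t>0:x\in tC\}$ is therefore $(1/r)$-Lipschitz. The gauge is the support function of the polar of $C$, and hence an increasing limit of nonnegative functions of the kind in Lemma 4. By monotone convergence, the lemma holds for $h$.

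The isoperimetric inequality gives $Eh(W)\le1+E(\xi-r)_+/r$, and $2\sqrt2\,E(\xi-r)_+\le1$ for $r\ge1$. Since $h\ge L$ outside $LC$, Lemma 4 shows that

$$\Gamma(Q)\ge\Lambda\quad\text{for every $Q$ with finite second moment and }Q(LC)=0. \tag{A8}$$

It remains to pass from likelihood to ranks. We use an approximate form of the optimality condition for mixtures (Lindsay 1983; see also Larsson, Ramdas, and Ruf 2025). By Lemma 3, there are population relabelings of $G$ whose limit scores $s_1,s_2,\dots$ satisfy $E\log s_i(X)\ge\Gamma(G)-1/i$.

Fix $\lambda>0$, $t>0$ and $\Lambda'<\Lambda$, and let $\mathcal A_i=\{x\notin LC:s_i(x)\le\lambda\}$. If $G(\mathcal A_i)>0$, then (A8) supplies $f\in\mathcal M$ with $E[\log f(X)\mid X\in\mathcal A_i]\ge\Lambda'$. Since $(s_i+tf)/(1+t)\in\mathcal M$,

$$\frac1i+\log(1+t)\ \ge\ E\log\Big(1+\frac{tf(X)}{s_i(X)}\Big)\ \ge\ G(\mathcal A_i)\log\Big(1+\frac{te^{\Lambda'}}\lambda\Big).$$

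The last step is Jensen's inequality for the convex increasing function $z\mapsto\log(1+te^z/\lambda)$. Let $i\to\infty$, then $t\to0$, and then $\Lambda'\to\Lambda$. We obtain

$$\limsup_iG(\mathcal A_i)\le\lambda e^{-\Lambda}.$$

Because $Es_i(W)=1$, Markov's inequality gives

$$\Pr\big(s_i(W)\ge s_i(X)\big)\le E\min\{1,1/s_i(X)\}\le G(LC)+\int_0^1G\big(x\notin LC,\ s_i(x)\le1/z\big)\,dz .$$

By the reverse Fatou lemma, the limit superior of the integral is at most

$$\int_0^1\min\{1,e^{-\Lambda}/z\}\,dz=(1+\Lambda)e^{-\Lambda}.\qquad∎$$
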